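# Cost-independent bounds on the episode length in stochastic optimal control of constrained linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a linear system with compact convex constraints and i.i.d. zero-mean additive disturbances whose support is a polytope with the origin in its interior. The task is to reach a cost-free invariant target set, and the stage cost is jointly convex and positive outside the target. We ask how long this task can last. We prove that the expected duration under an optimal policy has a bound that depends neither on the stage cost nor on the system matrices. Let $n$ be the state dimension and $R$ the ratio of the diameter of the state constraints to the size of the disturbance. For a fixed disturbance law, the worst-case expected duration is $R^{3/2+o(1)}$ for $n=1$, $R^{7/4+o(1)}$ for $n=2$, and of exact order $R^{(n+1)/2}$ for $n\ge3$. More generally, suppose that a closed convex nonnegative function, vanishing exactly on the target, does not increase in expectation along a closed loop. Then the expected duration is $O(R^{\max\{2,(n+1)/2\}})$, which is sharp in every dimension. This covers every episode of the one-step learning Model Predictive Control (MPC) of Joa and Borrelli with exact discretization weights. For $n\ge3$, that controller can attain the bound.

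**Index Terms—** Convexity, Hitting times, Optimal control, Predictive control.

## I. Introduction

This paper studies the duration of the control task in the problem

$$
\begin{aligned}
Q^\star(x_S)=\min_{\pi(\cdot)}\ &\mathbb E\Big[\sum_{k=0}^\infty \ell(x_k,\pi(x_k))\Big]\\
\text{s.t. }\ &x_{k+1}=Ax_k+B\pi(x_k)+w_k,\\
&x_0=x_S,\quad x_k\in\mathcal X,\quad \pi(x_k)\in\mathcal U .
\end{aligned}\tag{1}
$$

The disturbances are i.i.d. and bounded, $\ell$ is convex, and the state can be held in a target set $\mathcal O$ at zero cost. An *episode* ends at time $\tau=\inf\{k:x_k\in\mathcal O\}$.

Joa and Borrelli [1] approximate (1) by a learning MPC with horizon one. Their controller is updated only when an episode ends, and each episode adds a number of stored states proportional to $\tau$. Their optimality gap [1, Thm. 3] is proportional to a completion time whose finiteness is assumed [1, Assumptions 7, 8]. Their convergence theorem [1, Thm. 2] states that $\mathbb P(x_k\in\mathcal O)\to1$, without a rate. Since (1) does not charge for time as such, a question remains: *for given constraints and disturbances, can a convex cost make the episodes arbitrarily long?*

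For stochastic shortest path problems [2], the usual bound on $\mathbb E[\tau]$ is the optimal cost divided by the smallest stage cost outside the target; see [3]. In (1) that infimum is zero. In stochastic MPC, convergence to an invariant set, in probability or almost surely, is proved in [4], [5] for a given cost or a given input-to-state stability estimate. Almost sure termination also follows from a supermartingale combined with a progress condition [6]. These results do not give bounds that are uniform over costs.

The result closest in spirit is deterministic. The length of a steepest descent curve of a convex function is bounded in terms of its diameter and the dimension alone [7], [8]. That proof uses the orthogonality of the curve to the level sets, which a closed loop need not have. We are not aware of an earlier counterpart for (1).

We show that the answer to the question is no, and we determine the worst-case exponents in Table I.

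**Table I.** Exponent of $R$ in the worst-case value of $\mathbb E[\tau]$, under Assumptions 1–3 and for a fixed disturbance law.

| Closed loop | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| Any with a convex certificate (Definition 1) | $2$ | $2$ | $(n+1)/2$ |
| Optimal policy of (1) | $3/2$ | $7/4$ | $(n+1)/2$ |
| Learning MPC of [1] | in $[1,2]$ | in $[3/2,2]$ | $(n+1)/2$ |

The contributions, all under these assumptions, are the following.

- We bound $\mathbb E[\tau]$, with geometric tails, for every closed loop that has a convex certificate. No strict decrease is needed (Theorem 1).
- We prove a smaller bound for optimal policies when $n\le2$ (Theorem 2).
- We construct differentiable convex costs for which optimal policies match these bounds, up to a constant for $n\ge3$ and up to $R^{o(1)}$ for $n\le2$ (Theorems 3 and 4).

*Notation:* $|\cdot|$ is the Euclidean norm, $\mathbb B(x,r)$ is a closed ball, $[x]_i$ is the $i$-th component of $x$, and $t_+=\max\{t,0\}$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference, and $d_H$ is the Hausdorff distance. We set $q=(n+1)/2$. The letter $C$ denotes constants that depend only on $n$.

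## II. Problem Setup

### A. System Dynamics and Constraints

We write the closed loop as

$$x_{k+1}=y_k+w_k,\qquad y_k=Ax_k+Bu_k\in\mathcal X\ominus\mathcal W,\qquad u_k\in\mathcal U. \tag{2}$$

Here $x_k\in\mathbb R^n$ and $u_k$ are measurable with respect to the history $\mathcal F_k$, and $w_k$ is independent of $\mathcal F_k$.

**Assumption 1** (Disturbance). The $w_k$ are i.i.d. with mean zero. Their support $\mathcal W$ is a polytope with the origin in its interior.

Fix $\rho,\beta>0$ such that

$$\mathbb P(|w|\le\rho)\ge\beta,\qquad \mathbb P(\theta^\top w>2\rho)\ge\beta\quad\text{for all }|\theta|=1. \tag{3}$$

Such a $\beta$ exists whenever $\mathbb B(0,3\rho)\subset\mathcal W$, because the second probability is then positive and lower semicontinuous in $\theta$. Condition (3) implies $\mathbb B(0,2\rho)\subset\mathcal W$.

**Assumption 2** (Constraints and Target). The sets $\mathcal X$ and $\mathcal U$ are compact and convex, and $\operatorname{diam}\mathcal X\le R\rho$. The target $\mathcal O\subset\mathcal X$ is a nonempty polytope. For some gain $K$, we have $K\mathcal O\subset\mathcal U$ and $(A+BK)\mathcal O\oplus\mathcal W\subset\mathcal O$.

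In particular, $R\ge4$.

### B. Optimal Control Problem and Learning MPC

**Assumption 3** (Stage Cost). The cost $\ell\ge0$ is continuous and jointly convex. It vanishes on $\mathcal O\times K\mathcal O$, and $\ell(x,u)>0$ whenever $x\notin\mathcal O$. Moreover, $Q^\star(x_S)<\infty$.

Set $Q^\star=\infty$ outside $\mathcal X$. For nonnegative lower semicontinuous costs and compact input sets, value iteration from zero increases to $Q^\star$ [9, Ch. 9]. Hence $Q^\star$ is convex and lower semicontinuous, and on $\mathcal X$ it satisfies

$$Q^\star(x)=\min_{u\in\mathcal U}\ \ell(x,u)+\mathbb E[Q^\star(Ax+Bu+w)]. \tag{4}$$

An *optimal policy* is one that selects minimizers in (4).

In episode $j$, the learning MPC of [1] applies a minimizer of

$$\min_{u\in\mathcal U}\ \ell(x,u)+\sum_{m=1}^Mp_mQ^{j-1}(Ax+Bu+\tilde w_m)\quad\text{s.t. }Ax+Bu\in\mathcal{SS}^{j-1}\ominus\mathcal W. \tag{5}$$

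The function $Q^{j-1}\ge0$ is the lower convex envelope of the stored costs-to-go. It vanishes on $\mathcal O$ and is infinite outside the safe set $\mathcal{SS}^{j-1}\subset\mathcal X$. Each $w\in\mathcal W$ is written as a convex combination $\sum_m\mu_m(w)\tilde w_m$, and $p_m=\mathbb E[\mu_m(w)]$.

We take these weights to be exact and the controller to be initialized as in [1, Sec. IV-A]. Then $Q^j\le Q^{j-1}$ [1, Prop. 4]. Also, by [1, Props. 1, 6], every minimizer $u$ of (5) at $x\in\mathcal{SS}^{j-1}$ satisfies

$$Q^{j-1}(x)\ge\ell(x,u)+\mathbb E[Q^{j-1}(Ax+Bu+w)]. \tag{6}$$

**Definition 1.** A *convex certificate* for (2) is a convex lower semicontinuous function $V:\mathbb R^n\to[0,\infty]$ such that $\operatorname{dom}V\subset\mathcal X$, $\{V=0\}=\mathcal O$, $V(x_0)<\infty$, and

$$\mathbb E[V(x_{k+1})\mid\mathcal F_k]\le V(x_k)\quad\text{on }\{k<\tau\}.$$

By (4), (6) and Assumption 3, $Q^\star$ is a convex certificate for every optimal policy, and $Q^{j-1}$ is one for episode $j$ of the learning MPC.

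**Remark 1.** A deterministic bound on $\tau$ need not exist. Take $A=B=1$, $K=-1$, $\mathcal U=\mathcal W=\mathcal O=[-1,1]$, $\mathcal X=[-2,2]$ and $x_S=2$. Every policy gives $x_k\ge2-\sum_{i<k}(1-w_i)$, so $\mathbb P(\tau>k)>0$ for all $k$.

## III. Approach

### A. Solution Approach

A bound that is uniform over certificates faces two obstacles.

- (C1) The positive values of $V$ can span arbitrarily many orders of magnitude.
- (C2) The expected decrease of $V$ can be zero.

For (C1), we measure progress by the motion of the sublevel sets $S_v=\{V\le v\}$, which are compact and convex. For (C2), we use the fluctuations of $V(x_k)$ caused by the disturbance. In Sections III and IV, $V$ is a convex certificate, and lengths are scaled so that $\rho=1$.

### B. Geometry of the Sublevel Sets

The first estimate enlarges each set by a ball, a standard device in the approximation of convex bodies [10], [11].

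**Proposition 1** (Nested Convex Sets). If $P_0\subset P_1\subset\dots\subset\mathcal X$ are nonempty, compact and convex, then $\sum_i d_H(P_i,P_{i+1})^q\le CR^q$.

*Proof.* Let $x\in P_{i+1}$ be at distance $d=d_H(P_i,P_{i+1})\in(0,R]$ from $P_i$. For some unit vector $\theta$, the set $P_i\oplus\mathbb B(0,R)$ lies in $\{\xi:\theta^\top(\xi-x)\le R-d\}$. Thus it misses the interior of a cap of height $d$ of the ball $\mathbb B(x,R)\subset P_{i+1}\oplus\mathbb B(0,R)$.

This cap has base radius at least $\sqrt{Rd}$, so its volume is at least $d(Rd)^{(n-1)/2}/C$. The caps for different $i$ have disjoint interiors and lie in one ball of radius $2R$. Adding their volumes gives the claim. ∎

For $i\in\mathbb Z$, let $\delta_i=d_H(S_{2^{i-1}},S_{2^i})$. Then

$$\delta_i\le R,\qquad \sum_i\delta_i^q\le CR^q. \tag{7}$$

**Proposition 2** (Slopes and Levels).

(i) If $V(\xi)\ge2^i$ and $s\in\partial V(\xi)$, then $|s|\,\delta_i\ge2^{i-1}$.

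(ii) There is a set $\mathcal L$ of at most $CR^q$ positive numbers that meets every interval $[a,b]\subset(0,\infty)$ with $d_H(S_a,S_b)\ge1$.

*Proof.* By convexity, $(1-t)S_v\oplus tS_{v'}\subset S_{(1-t)v+tv'}$. Hence $\sigma_\theta(v)=\max_{x\in S_v}\theta^\top x$ is concave in $v\ge0$.

(i) We have $s\ne0$, since $\xi$ does not minimize $V$. For $\theta=s/|s|$, the subgradient inequality gives $\sigma_\theta(v)\le\theta^\top\xi+(v-V(\xi))/|s|$, with equality at $v=V(\xi)$. Thus $1/|s|$ is a supergradient of $\sigma_\theta$ at $V(\xi)\ge2^i$. Concavity yields

$$2^{i-1}/|s|\le\sigma_\theta(2^i)-\sigma_\theta(2^{i-1})\le\delta_i .$$

(ii) The map $v\mapsto S_v$ is continuous for $d_H$. For $v>0$ this follows from concavity, and at $v=0$ it follows from compactness and $S_0=\bigcap_{v>0}S_v$. Put $v_0=0$, and let $v_{i+1}$ be the first $v>v_i$ with $d_H(S_{v_i},S_v)=1$, if one exists. By Proposition 1, $\mathcal L=\{v_1,v_2,\dots\}$ has at most $CR^q$ elements. If $[a,b]$ misses $\mathcal L$ and $v_i$ is the last level below $a$, then $d_H(S_a,S_b)\le d_H(S_{v_i},S_b)<1$. ∎

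### C. Fluctuations of the Certificate

For $k<\tau$, define the $\mathcal F_k$-measurable quantities

$$a_k=\max_{\mathbb B(y_k,1)}V,\qquad b_k=\max_{\mathbb B(y_k,2)}V.$$

**Proposition 3** (One Step). For $k<\tau$, the ball $\mathbb B(y_k,2)$ lies in the interior of $\operatorname{dom}V$. Furthermore:

(i) Given $\mathcal F_k$, each of the events $V(x_{k+1})\le a_k$ and $V(x_{k+1})\ge b_k$ has probability at least $\beta$.

(ii) If $a_k\ge2^i$, then $d_H(S_{a_k},S_{b_k})\ge1$ and $(b_k-a_k)\delta_i\ge2^{i-1}$.

(iii) If $x\in\mathbb B(y_k,1)$ and $s\in\partial V(x)$, then $V(x)\ge3a_k-2b_k$ and $|s|\le b_k$.

*Proof.* By (3), every open half-space whose boundary meets $\mathbb B(y_k,2)$ contains $x_{k+1}$ with conditional probability at least $\beta$. If a point of this ball were not interior to $\operatorname{dom}V$, then $V$ would be infinite on such a half-space, contrary to Definition 1.

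(i) The first event occurs when $|w_k|\le1$. A subgradient at a maximizer of $V$ over $\mathbb B(y_k,2)$ shows that $V\ge b_k$ on a half-space of the above kind.

(ii) Let $\xi$ maximize $V$ over $\mathbb B(y_k,1)$, and take $s\in\partial V(\xi)$, which is nonzero. The point $\xi'=\xi+s/|s|$ lies in $\mathbb B(y_k,2)\subset S_{b_k}$. It is at distance one from the half-space $\{x:s^\top(x-\xi)\le0\}$, which contains $S_{a_k}$. Also $b_k\ge V(\xi')\ge a_k+|s|$, and Proposition 2(i) applies.

(iii) With the same maximizer $\xi$, the point $\xi+(\xi-x)/2$ lies in $\mathbb B(y_k,2)$. Hence $a_k\le\frac23b_k+\frac13V(x)$. If $s\ne0$, then $b_k\ge V(x+s/|s|)\ge|s|$. ∎

The next estimate is a discrete form of the local time bound given by Tanaka's formula [12, Ch. VI].

**Proposition 4** (Steps Across a Level). For all $c,v>0$,

$$\mathbb E\sum_{k<\tau}\big(\min\{b_k-c,\ c-a_k\}\big)_+\le\frac c\beta, \tag{8}$$

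$$\mathbb E\sum_{k<\tau}(b_k-a_k)^2\,\mathbf 1\{b_k\le v\}\le\frac{2v^2}{\beta}. \tag{9}$$

*Proof.* Let $k<\tau$, put $Z=V(x_{k+1})$, and write $\mathbb E_k$ for expectation given $\mathcal F_k$. Then

$$
\begin{aligned}
\min\{V(x_k),c\}-\mathbb E_k\min\{Z,c\}&\ge\min\{\mathbb E_kZ,c\}-\mathbb E_k\min\{Z,c\}\\
&=\min\{\mathbb E_k(Z-c)_+,\ \mathbb E_k(c-Z)_+\}.
\end{aligned}
$$

By Proposition 3(i), this is at least $\beta$ times the summand in (8). The left side telescopes in expectation to at most $c$, which proves (8). Integrating (8) over $c\in(0,v)$ gives (9). ∎

## IV. Controller Properties

### A. Episode Length Under a Convex Certificate

**Theorem 1.** Let Assumptions 1 and 2 hold, and let (2) have a convex certificate. Then

$$\mathbb E[\tau]\le\bar T:=C\beta^{-1}R^{\max\{2,(n+1)/2\}},$$

and $\mathbb P(\tau>m\lceil2\bar T\rceil)\le2^{-m}$ for every integer $m\ge1$.

*Proof.* We divide the steps $k<\tau$ into three classes.

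*Steps with $a_k=0$.* Each ends the episode with conditional probability at least $\beta$. Their expected number is at most $1/\beta$.

*Steep steps,* with $a_k>0$ and $b_k\ge\frac54a_k$. By Propositions 2(ii) and 3(ii), $[a_k,b_k]$ contains some $v\in\mathcal L$. Either $b_k\ge1.1v$ or $a_k\le0.9v$. The summand of (8) is then at least $0.05v$ for $c=1.05v$ or for $c=0.95v$, respectively. Thus each $v\in\mathcal L$ accounts for at most $40/\beta$ steps in expectation, and the total is at most $CR^q/\beta$.

*Flat steps,* with $a_k>0$ and $b_k<\frac54a_k$. Let $N_i$ count those with $2^i\le a_k<2^{i+1}$. At such a step $b_k\le2^{i+2}$, and Proposition 3(ii) gives

$$2^{i-1}/\delta_i\le b_k-a_k<2^{i-1}.$$

Hence $N_i=0$ unless $\delta_i>1$, and (9) with $v=2^{i+2}$ yields

$$\mathbb E[N_i]\le128\,\delta_i^2/\beta. \tag{10}$$

For $1<\delta_i\le R$, we have $\delta_i^2\le R^{(2-q)_+}\delta_i^q$. Summing (10) and using (7) proves the bound on $\mathbb E[\tau]$.

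The argument allows a random initial state and does not involve the value $V(x_0)$. It therefore applies to the process restarted at time $k$ and conditioned on $\{\tau>k\}$. Markov's inequality gives $\mathbb P(\tau>k+\lceil2\bar T\rceil)\le\frac12\mathbb P(\tau>k)$. ∎

**Corollary 1.** Under Assumptions 1–3, these bounds hold for every optimal policy. They also hold for every episode of the learning MPC, whatever the number $M$ of nodes and the states stored so far.

### B. Episode Length Under an Optimal Policy

Now let $V=Q^\star$ and let the policy be optimal. On the interior of $\operatorname{dom}V$, define $g(x)=\min\{|s|:s\in\partial V(x)\}$. We show that $g(x_k)$ cannot stay long at one order of magnitude. The proof adapts the value-loss argument of turnpike theory [13].

**Proposition 5** (Time Spent at One Slope). Let Assumptions 1–3 hold and let $\lambda>0$. The expected number of times $1\le k\le\tau$ with $|w_{k-1}|\le1$ and $\lambda\le g(x_k)<2\lambda$ is at most $2R+1$.

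*Proof.* For $x\in\operatorname{dom}V$, $o\in\mathcal O$ and $t\in(0,1)$, put

$$G_t(x,o)=\frac{(1-t)V(x)-V((1-t)x+to)}{t}\ge0 .$$

By convexity, $G_t$ increases as $t\downarrow0$ to a limit $G\in[0,\infty]$. Let $\Psi(x)=\min_{o\in\mathcal O}G(x,o)$. Since $G(x,\cdot)$ is concave, the minimum is attained at a vertex, so $\Psi$ is measurable.

Let $u$ be optimal at $x$, and put $y=Ax+Bu$ and $y_o=(A+BK)o$. Use the input $(1-t)u+tKo$ in (4) at the state $(1-t)x+to$. Since $\ell(o,Ko)=0$,

$$V((1-t)x+to)\le(1-t)\ell(x,u)+\mathbb E\big[V\big((1-t)(y+w)+t(y_o+w)\big)\big].$$

Subtract this from $(1-t)V(x)=(1-t)\big(\ell(x,u)+\mathbb E[V(y+w)]\big)$ and divide by $t$. Monotone convergence gives

$$G(x,o)\ge\mathbb E[G(y+w,\ y_o+w)]. \tag{11}$$

At an interior point $x$ of $\operatorname{dom}V$,

$$G(x,o)=\min_{s\in\partial V(x)}s^\top(x-o)-V(x).$$

This has two consequences. First, $\Psi(x)\le Rg(x)$. Second, if $\mathbb B(o,1)\subset\mathcal O$, then moving $o$ by one unit along the minimizing $s$ shows that $G(x,o)\ge\Psi(x)+g(x)$.

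We always have $y_o+w\in\mathcal O$. If $|w|\le1$, then $\mathbb B(y_o+w,1)\subset y_o\oplus\mathcal W\subset\mathcal O$, and $y_k+w$ is interior to $\operatorname{dom}V$ by Proposition 3. Thus (11) implies, for $k<\tau$,

$$\Psi(x_k)\ge\mathbb E\big[\Psi(x_{k+1})+g(x_{k+1})\mathbf 1\{|w_k|\le1\}\mid\mathcal F_k\big]. \tag{12}$$

At the first time counted in the statement, $\Psi\le2R\lambda$. Sum (12) from that stopping time onward. Each later counted time contributes at least $\lambda$, so their expected number is at most $2R$. ∎

**Theorem 2.** Let Assumptions 1–3 hold and let $n\le2$. Every optimal policy satisfies

$$\mathbb E[\tau]\le C\beta^{-1}R^{(n+5)/4}\sqrt{\log R}.$$

*Proof.* Since $q\le(n+5)/4$, only the flat steps need a better bound. Given $\mathcal F_k$, a step counted by $N_i$ has $|w_k|\le1$ with probability at least $\beta$. In that case Proposition 3(iii) gives $V(x_{k+1})\ge a_k/2\ge2^{i-1}$ and $g(x_{k+1})\le2^{i+2}$.

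The subgradient inequality at a point of $\mathcal O$ gives $g\ge V/R$. Therefore $g(x_{k+1})\in[2^{i-1}/R,\,2^{i+2}]$. This range is covered by $C\log R$ intervals $[\lambda,2\lambda)$. Proposition 5 and (10) now give

$$\mathbb E[N_i]\le C\beta^{-1}\min\{\delta_i^2,\ R\log R\}\le C\beta^{-1}\delta_i^q(R\log R)^{1-q/2}.$$

Sum over $i$ using (7), and note that $1+q/2=(n+5)/4$ and $1-q/2\le1/2$. ∎

**Remark 2.** These bounds can replace an assumed completion time in optimality estimates. Let $\hat Q$ be bounded and measurable on $\mathcal X$ and zero on $\mathcal O$. Suppose that, for some $e\ge0$,

$$\hat Q(x)\le\ell(x,u)+\mathbb E[\hat Q(Ax+Bu+w)]+e$$

for all pairs admissible in (2). An inequality of this form, with $e$ the discretization error, is obtained on the limiting safe set in [1, Props. 8, 9]. Summing it along an optimal trajectory up to $\tau$ gives $\hat Q(x_S)\le Q^\star(x_S)+e\bar T$.

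## V. Worst-Case Examples

Except in Remark 3, the disturbance law is arbitrary but fixed, and satisfies Assumption 1. We rescale lengths as convenient. In each example $A+BK=0$, and the constraint sets are boxes.

### A. A Random Walk

Scale so that $\mathcal W\subset\mathbb B(0,1)$. Take $A=K=0$, $B=I$, $\mathcal O=[-1,1]^n$ and $\mathcal X=\mathcal U=[-1,D+1]\times[-1,1]^{n-1}$. Apply $u=(\min\{[x]_1,D\},0,\dots,0)$ if $[x]_1\ge2$, and $u=0$ otherwise.

The function $V(x)=([x]_1-1)_+$ on $\mathcal X$ is a convex certificate. From $[x_0]_1=D/2$, the first coordinate is a centered random walk with step variance at most one until it leaves $[2,D]$. Hence $\mathbb E[\tau]\ge(D/2-2)^2$, and the exponent $2$ in Theorem 1 cannot be lowered.

**Remark 3.** Decrease along the nominal dynamics, which is what a certainty equivalent cost certifies, does not suffice for Theorem 1. Let $w$ be uniform on $\mathcal O=[-1,1]^2$, and let $x_{k+1}=u_k+w_k$ on $\mathcal X=[-1,D+1]^2$. Put $m(x)=\max\{[x]_1,[x]_2\}$, and apply $u=\min\{m(x)-\frac16,D\}(1,1)$ outside $\mathcal O$.

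The convex function $V=(m-1)_+$ satisfies $V(u)\le(V(x)-\frac16)_+$. However, $\mathbb E[m(w)]=\frac13$, so for a small absolute $\lambda>0$,

$$\mathbb E[e^{-\lambda m(x_{k+1})}\mid\mathcal F_k]\le e^{-\lambda m(x_k)}+e^{-\lambda D}\quad\text{on }\{k<\tau\}.$$

From $m(x_0)=D$, optional stopping gives $\mathbb E[\tau]\ge e^{\lambda(D-1)}-1$.

### B. The Exponent $(n+1)/2$

The remaining examples use convex penalties with rapidly increasing weights. Related ideas are the realization of feedback laws by convex programs [14] and the construction of convex functions from nested sets [15].

**Theorem 3.** There is $c>0$, depending only on $n$, $\rho$ and the disturbance law, with the following property. For all large $R$, some problem satisfying Assumptions 1–3, with differentiable $\ell$, has $\tau\ge cR^{(n+1)/2}$ for every optimal policy and every disturbance sequence. The same holds in every episode of the learning MPC, for a suitable initial tube.

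*Proof.* Scale so that $\mathcal W\subset\mathbb B(0,1)$, and let $D\ge16$. Take $A=K=0$, $B=I$, $\mathcal O=\mathcal W$, $\mathcal U=[-D,D]^n$ and $\mathcal X=[-D-1,D+1]^n$.

On each sphere about the origin of radius $D/2+8m\le D$, $m=0,1,\dots$, choose a maximal $4\sqrt D$-separated set. List all chosen points by nondecreasing norm as $z_1,\dots,z_N$, so that $N\ge D^q/C$. Put $z_0=0$ and $\theta_i=z_i/|z_i|$. Then

$$\theta_i^\top(z_i-z_j)\ge8\qquad(j<i). \tag{13}$$

Indeed, the left side equals $|z_i-z_j|^2/(2|z_i|)$ for points on the same sphere, and is at least $|z_i|-|z_j|$ otherwise. For $\Lambda\ge1$, define the convex differentiable cost

$$\ell(x,u)=\operatorname{dist}(x,\mathcal O)^2+|u|^2+\sum_{i=1}^N\Lambda^i\ell_i(x,u),$$

$$\ell_i(x,u)=\Big(\theta_i^\top(x-z_i)+3+\frac{|u-z_{i-1}|^2}{4nD^2}\Big)_+^2 .$$

The fraction is at most one on $\mathcal U$. By (13), $\ell_i$ vanishes on $\mathbb B(z_j,2)\times\mathcal U$ for $j<i$. In particular, $\ell$ vanishes on $\mathcal O\times\{0\}$. For $x\in\mathbb B(z_i,2)$,

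$$\ell_i(x,u)\ge\ell_i(x,z_{i-1})+\frac{|u-z_{i-1}|^2}{2nD^2}. \tag{14}$$

From such a state $x$, the inputs $z_{i-1},z_{i-2},\dots,z_0$ reach $\mathcal O$. The first stage cost and the worst-case later stage costs add up to at most

$$\Lambda^i\ell_i(x,z_{i-1})+\Gamma\Lambda^{i-1}, \tag{15}$$

where $\Gamma$ does not depend on $\Lambda$. For an optimal input $u$, the quantity $\Lambda^i\ell_i(x,u)$ is at most (15). With $\Lambda\ge2nD^2\Gamma$, (14) gives $|u-z_{i-1}|\le1$, so the next state lies in $\mathbb B(z_{i-1},2)$. These balls miss $\mathcal O$ until the index reaches zero. Hence $x_S=z_N$ gives $\tau\ge N$.

For the learning MPC, initialize as in [1, App. B] with the nominal trajectory $z_N,\dots,z_0$ and the tube $\mathcal W$. The stored costs are the sums of worst-case stage costs along this tube. The input $z_{i-1}$ is feasible in (5), and $Q^{j-1}\le Q^0$. Hence the optimal value of (5) is also at most (15), and the same argument applies. ∎

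### C. The Exponent $(n+5)/4$

For $n\le2$, we use a plant with time constant of order $R$. We force it to follow about $R^{q/2}$ waypoints, and to spend about one time constant at each. The waypoints must be arranged so that the accumulated disturbance is very unlikely to reactivate an earlier, more expensive penalty.

Fix $\gamma\in(0,1)$ and $\varepsilon=10^{-4}$. For large $D$, put $\eta=D^{-\gamma}$ and $N=\lfloor D^{q-\gamma}\rfloor$. Let $h(x)=[x]_1/\sqrt D$ if $n=2$, and $h=0$ if $n=1$.

**Proposition 6** (Waypoints). For $n\le2$ and all large $D$, there are points $z_0,\dots,z_N$ and numbers $s_0,\dots,s_N$ with

$$[z_j]_n\in[9D,11D],\qquad |h(z_j)|\le\sqrt D,\qquad |s_j|\le\sqrt D,$$

such that the following holds. Define $d_j(x)=[z_j-x]_n+s_jh(x-z_j)$ and $\Delta_{ij}=d_i(z_j)$. Then, for all $j<i$,

$$\Delta_{j+1,j}=1,\qquad \Delta_{ij}\ge\eta\sqrt{i-j},\qquad \max\{|h(z_i-z_j)|,\ |s_i-s_j|\}\le\varepsilon\Delta_{ij}. \tag{16}$$

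*Proof.* See the Appendix. ∎

Each $d_i$ is affine and $\sqrt2$-Lipschitz, with $d_i(0)\in[8D,12D]$ and $\Delta_{ij}\le4D$. Direct substitution gives

$$d_i(x)=d_j(x)+\Delta_{ij}+(s_i-s_j)\,h(x-z_j). \tag{17}$$

Let $T=\lceil(D\log D/\eta)^2\rceil$, and scale the disturbance so that $\max_{\mathcal W}|w|=D/T$. Consider

$$x_{k+1}=(1-1/T)x_k+u_k/T+w_k,$$

with $K=-(T-1)I$, $\mathcal O=\mathcal W$, $\mathcal U=[-12D,12D]^n$ and $\mathcal X=[-13D,13D]^n$. Every input in $\mathcal U$ keeps the state in $\mathcal X$, and $\operatorname{diam}\mathcal X/\rho$ is a fixed multiple of $T$. With $\Lambda=D^{12}$, define

$$\ell(x,u)=\operatorname{dist}(x,\mathcal O)^2+\operatorname{dist}(u,K\mathcal O)^2+\sum_{i=1}^N\Lambda^i\ell_i(x,u),$$

$$\ell_i(x,u)=\sum_\pm\Big[\big(\pm d_i(u)-8d_i(x)\big)_+^2+\big(\pm h(u-z_i)/\varepsilon-8d_i(x)\big)_+^2\Big].$$

This cost is convex and differentiable. Put $\psi_i(u)=\max\{|d_i(u)|,\ |h(u-z_i)|/\varepsilon\}$. Then $\ell_i(x,u)\ge(\psi_i(u)-8d_i(x))_+^2$, and $\ell_i(x,u)=0$ if $\psi_i(u)\le8d_i(x)$.

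For $|x|\le2D$ and $|u|\le4D$, we have $d_i(x)\ge5D$ and $\psi_i(u)\le18D$. All the $\ell_i$ vanish on this region, which contains $\mathcal O\times K\mathcal O$.

Under any policy, write $x_k=\bar x_k+e_k$, where $e_0=0$ and

$$\bar x_{k+1}=(1-1/T)\bar x_k+u_k/T,\qquad e_{k+1}=(1-1/T)e_k+w_k .$$

Then $|e_k|\le D$ always. Hoeffding's inequality [16], applied to each coordinate, gives

$$\mathbb P(|e_k|\ge t)\le4\exp\Big(-\frac{t^2T}{4D^2}\Big)\le4\exp\Big(-\frac{t^2\log^2D}{4\eta^2}\Big). \tag{18}$$

**Proposition 7** (Optimal Inputs Stay Near the Waypoints). Let $D$ be large, $j<N$ and $x\in\mathcal X$. Suppose that $d_i(x)\ge\Delta_{ij}/2$ for all $i>j$. Then $Q^\star(x)\le\Lambda^{j+1}$, and every optimal input $u$ at $x$ satisfies $\psi_{j+1}(u)\le8d_{j+1}(x)+1$.

*Proof.* The second claim follows from the first, because $\Lambda^{j+1}\ell_{j+1}(x,u)\le Q^\star(x)$. For the first claim, start at $x$ and apply

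$$u_k=(1-\alpha_k)z_j,\qquad \alpha_k=\min\Big\{1,\ \frac{\eta}{12D}(1+1/T)^k\Big\}.$$

Fix $i>j$. The inequality $|h(u-z_i)|/\varepsilon\le d_i(u)$ holds at $u=0$ and, by (16), at $u=z_j$. By convexity it holds between them. Therefore

$$v_k:=\psi_i(u_k)=d_i(u_k)=\Delta_{ij}+\alpha_k(d_i(0)-\Delta_{ij}).$$

It follows that $v_k\ge\Delta_{ij}$, $v_0\le2\Delta_{ij}$ and $v_{k+1}\le(1+1/T)v_k$.

We claim that $d_i(\bar x_k)\ge v_k/4$. This holds for $k=0$ by hypothesis, and the induction step is

$$d_i(\bar x_{k+1})=(1-1/T)d_i(\bar x_k)+v_k/T\ge(1+3/T)v_k/4\ge v_{k+1}/4 .$$

Consequently $\ell_i(x_k,u_k)=0$ whenever $|e_k|\le\Delta_{ij}/12$. By (16) and (18),

$$\mathbb P\big(\ell_i(x_k,u_k)>0\big)\le4\exp\big(-(i-j)\log^2D/576\big).$$

After $O(T\log D)$ steps, $|\bar x_k|\le D$ and hence $|x_k|\le2D$. From then on, choose $u$ so that $Ax+Bu=\big(1-2D/(T|x|)\big)_+x$. This requires $|u|\le4D$, so no $\ell_i$ is active. The norm of the state falls by at least $D/T$ per step until it is at most $2D/T$, and the next state is in $\mathcal O$. There we apply the gain $K$.

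For large $D$, the whole maneuver takes at most $D^6$ steps. Each unweighted term of $\ell$ is $O(D^2)$, and $N\le D^2$. Thus

$$Q^\star(x)\le D^{11}\Big(\Lambda^j+\sum_{i>j}\Lambda^ie^{-(i-j)\log^2D/576}\Big)\le2D^{11}\Lambda^j\le\Lambda^{j+1}.\qquad∎$$

**Theorem 4.** Let $n\le2$ and $\zeta>0$. For all large $R$, some problem satisfying Assumptions 1–3, with differentiable $\ell$, has

$$\mathbb P\big(\tau\ge R^{(n+5)/4-\zeta}\big)\ge1/2$$

for every optimal policy.

*Proof.* We use the problem above with $x_S=z_{\lfloor N/2\rfloor}$.

*Local estimate.* Suppose that

$$100\le j\le N-100,\qquad |h(x-z_j)|\le3/4,\qquad |d_j(x)|\le40. \tag{19}$$

For $|m-j|\le100$, summing (16) over consecutive indices gives $|h(z_m-z_j)|\le0.01$ and $|s_m-s_j|\le0.01$. Hence $|h(x-z_m)|\le1$, and (17) gives

$$|d_i(x)-d_m(x)-\Delta_{im}|\le\varepsilon\Delta_{im}\qquad(i>m).$$

In particular, $d_{m+1}(x)-d_m(x)\in[\frac12,\frac32]$. We can therefore choose $m$ with

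$$|m-j|\le81,\qquad 0\le d_m(x)\le3/2. \tag{20}$$

Proposition 7 applies with index $m$, and $0\le d_{m+1}(x)\le3$. So every optimal input at $x$ has $\psi_{m+1}(u)\le25$. The linear parts of $d_j$ and $d_{m+1}$ differ by $(s_j-s_{m+1})h$, and we conclude that

$$|h(u-z_j)|\le0.02,\qquad |d_j(u)-d_j(x)|\le29. \tag{21}$$

*Tracking.* By (18), with probability at least $1/2$ we have $|e_k|\le1/8$ for all $k\le NT$. Work on this event, and divide time into blocks of $T$ steps. Suppose that at the start of a block, for some $100\le j\le N-100$,

$$|h(\bar x_k-z_j)|\le1/2,\qquad |d_j(\bar x_k)|\le3/2. \tag{22}$$

This is true at time zero. We claim that after $t\le T$ steps of the block, $|h(\bar x-z_j)|\le1/2$ and $|d_j(\bar x)|\le3/2+30t/T$. Indeed, these two bounds imply (19) for the true state $x=\bar x+e$. Then (21) and the recursion for $\bar x$ give the bounds at the next step.

At the end of the block, the same recursion gives $|h(\bar x-z_j)|\le\frac12(1-1/T)^T+0.02\le1/4$. Applying (20) to $\bar x$ restores (22) with an index that differs from $j$ by at most $81$.

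For large $D$, the index thus remains in $[100,N-100]$ for at least $N/200$ blocks. During these blocks (19) holds, whereas $d_j\ge5D$ on $\mathcal O$. Hence $\tau\ge NT/200$.

Finally, $T=D^{2+2\gamma+o(1)}$ and $R$ is proportional to $T$. The lower bound is therefore $R^{1+(q-\gamma)/(2+2\gamma)-o(1)}$. Its exponent tends to $(n+5)/4$ as $\gamma\to0$. ∎

## VI. Conclusion

Under Assumptions 1–3, convexity and the disturbance together limit the expected episode length, whatever the stage cost and the system matrices. For optimal policies, the worst-case exponent is $\max\{(n+5)/4,(n+1)/2\}$ in every dimension. For closed loops with a convex certificate, it is $\max\{2,(n+1)/2\}$.

Three questions remain open. For $n\le2$, the bounds for optimal policies differ by a factor $R^{o(1)}$. In those dimensions we have also not determined the exponent of the learning MPC itself. Finally, our worst-case costs couple the state and the input and have a very large range, so restricted classes of costs may admit smaller bounds.

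## Appendix: Proof of Proposition 6

For $n=1$, take $z_j=9D+j$ and $s_j=0$. For $n=2$, the waypoints will lie on the graphs of an increasing family of concave functions, and $\{d_j=0\}$ will be a tangent line. The point of tangency moves like one coordinate of a Peano-type curve.

*1) A zigzag.* Fix an odd integer $\nu\ge3$ and an integer $L\ge1$. For $0\le l\le L$, divide $[0,\nu^{3L}]$ into *pieces* of level $l$ and length $\nu^{3l}$. Each piece of level $l\ge1$ has $\nu^3$ children.

We assign to each piece $P$ of level $l$ an oriented interval $I_P$ of length $\nu^l$. The top piece receives $[0,\nu^L]$. The children of $P$ receive, in order, the steps of a walk that sweeps $I_P$ exactly $\nu^2$ times, in alternating directions and in steps of length $\nu^{l-1}$. Since $\nu$ is odd, this walk ends at the far endpoint of $I_P$.

On each piece $P$ of level zero, let $a_t$ traverse $I_P$ at unit speed. Then $t\mapsto a_t$ is $1$-Lipschitz, and $a_t\in I_P$ whenever $t\in P$.

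*2) An increasing family of functions.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,2]$ and vanishes outside $(-2,3)$. For a piece of level $l$ with $I_P=[c,c+\nu^l]$, put

$$H_P(a)=6^l\nu^{2l}\chi\big((a-c)/\nu^l\big),\qquad F_P=H_P-\sum_{P'\text{ child of }P}H_{P'} .$$

Each subinterval of $I_P$ is used by $\nu^2$ children, and at most five subintervals contribute at any point. The sum over children is therefore at most $5\cdot6^{l-1}\nu^{2l}$, and it is supported where $H_P=6^l\nu^{2l}$. Thus $F_P\ge0$ everywhere, and $F_P\ge\nu^{2l}$ within distance $\nu^l$ of $I_P$. Both statements also hold for $l=0$.

Let $\omega_P(t)\in[0,1]$ be the fraction of $P$ contained in $[0,t]$, and define

$$f_t=\sum_P\omega_P(t)F_P .$$

This family is nondecreasing in $t$. When $f_t$ is expanded in the functions $H_P$, a piece below the top has coefficient $\omega_P(t)-\omega_{\mathrm{parent}(P)}(t)\in[-1,1]$. This coefficient vanishes unless $t$ is interior to the parent. So at most $\nu^3$ pieces per level contribute. With $\kappa=C_0\nu^36^L$ and a large absolute constant $C_0$, we obtain

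$$|f_t|\le\kappa\nu^{2L},\qquad |f_t'|\le\kappa\nu^L,\qquad |f_t''|\le\kappa. \tag{23}$$

For almost every $t$, we have $\partial_tf_t=\sum_l\nu^{-3l}F_{P_l}$, where $P_l$ is the piece of level $l$ containing $t$. Hence also $|\partial_tf_t|\le\kappa$ and $|\partial_tf_t'|\le\kappa$.

Let $t'<t$ and $f=f_t-f_{t'}\ge0$. Suppose that $t-t'\le\nu^{3l}$. A piece of level $l$ that overlaps $(t',t)$ either contains $t'$ or immediately follows one that does. Its interval is then within distance $\nu^l$ of $a_{t'}$, so $f(a_{t'})\ge(t-t')\nu^{-l}$. Taking the smallest admissible $l$, and using monotonicity in $t$, gives

$$
f(a_{t'})\ge
\begin{cases}
t-t', & t-t'\le1,\\
\max\{1,\ (t-t')^{2/3}/\nu\}, & t-t'\ge1.
\end{cases}\tag{24}
$$

*3) Tangent lines.* Put $\varphi_t(a)=f_t(a)-\kappa a^2$, so that $-3\kappa\le\varphi_t''\le-\kappa$. Let $\sigma_t=\varphi_t'(a_t)$ and

$$\Delta(t,t')=\varphi_t(a_t)+\sigma_t(a_{t'}-a_t)-\varphi_{t'}(a_{t'}).$$

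By Taylor's formula, for some $\vartheta\in[\kappa/2,3\kappa/2]$,

$$\Delta(t,t')=f(a_{t'})+\vartheta(a_t-a_{t'})^2. \tag{25}$$

We also have $|\sigma_t-\sigma_{t'}|\le3\kappa|a_t-a_{t'}|+|f'(a_{t'})|$. We claim that

$$|a_t-a_{t'}|\le\Delta(t,t'),\qquad |\sigma_t-\sigma_{t'}|\le4\kappa\Delta(t,t'). \tag{26}$$

If $t-t'\le1$, then (24), (25) and the bounds on the time derivatives give

$$t-t'\le\Delta(t,t')\le3\kappa(t-t') \tag{27}$$

and $|f'|\le\kappa(t-t')$. These imply (26).

If $t-t'\ge1$, then $\Delta=\Delta(t,t')\ge1$, and (25) gives $|a_t-a_{t'}|\le\sqrt{2\Delta/\kappa}\le\Delta$. Since $f\ge0$ and $|f''|\le2\kappa$ on $\mathbb R$, we have $(f')^2\le4\kappa f$. Thus $|f'(a_{t'})|\le\kappa\Delta$, and (26) follows again.

*4) Scaling and sampling.* Let $\lambda=4\kappa/\varepsilon$. Choose $L$ as large as possible subject to $3\kappa\lambda\nu^L\le\sqrt D$. Then $(36\nu)^L$ equals $\sqrt D$ up to a factor bounded in terms of $\nu$. Choose $\nu$ large in terms of $\gamma$. For all large $D$, we then have $\nu^{3L}\ge N$ and $3\kappa\nu\le D^\gamma$.

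Put $t_0=0$, and let $t_{j+1}$ be the first $t>t_j$ with $\lambda^2\Delta(t,t_j)=1$. By continuity and (27),

$$\frac1{3\kappa\lambda^2}\le t_{j+1}-t_j\le\frac1{\lambda^2},$$

so $t_0,\dots,t_N$ exist. Define

$$z_j=\big(\sqrt D\,\lambda a_{t_j},\ 10D+\lambda^2\varphi_{t_j}(a_{t_j})\big),\qquad s_j=\lambda\sigma_{t_j}.$$

The size bounds follow from (23) and the choice of $L$. Moreover, $\Delta_{ij}=\lambda^2\Delta(t_i,t_j)$. The first condition in (16) holds by construction, and the third follows from (26). Finally, (24), (25) and the lower bound on $t_{j+1}-t_j$ give

$$\Delta_{ij}\ge\lambda^2\min\big\{t_i-t_j,\ (t_i-t_j)^{2/3}/\nu\big\}\ge\frac{\sqrt{i-j}}{3\kappa\nu}\ge\eta\sqrt{i-j},$$

which is the second condition. ∎
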